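\documentclass[12pt,reqno]{amsart}
\usepackage[hmargin=0.9in,height=9.2in]{geometry}
\usepackage{amssymb,amsthm,times,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tp}{\tilde p}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\oX}{\overline X}
\newcommand{\uX}{\underline X}
\newcommand{\bU}{\overline U}

\title[Equilibrium in Default Swap Games]{Existence and Non-existence of Equilibrium in Default Swap Games Driven by General L\'evy Processes}
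\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the default swap game of Egami, Leung and Yamazaki, either party to a credit default swap may change the notional once, for a fee. Their equilibrium theorem concerns perpetual contracts and spectrally negative L\'evy processes that satisfy regularity conditions. Keeping their standing assumptions on the contract, we allow any L\'evy process and any maturity, finite or infinite. We determine exactly the processes for which every contract has a Nash equilibrium from every initial state. The criterion is an explicit test on the L\'evy triplet, and when it is met there is an equilibrium in threshold strategies. For each of the other processes, some contracts have no equilibrium near the default barrier, even in mixed strategies. If such a process has unbounded variation, as in the Black--Cox, Merton and Kou models, then every finite-maturity step-down contract with a positive seller's fee has no equilibrium anywhere in its continuation region. For perpetual contracts we obtain formulas for both thresholds, and a necessary and sufficient condition for equilibrium to exist from all initial states.
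\end{abstract}
\maketitle

{\noindent\small\textbf{Keywords:} optimal stopping games; Nash equilibrium; L\'evy processes; creeping; credit default swaps\\
\textbf{Mathematics Subject Classification (2020):} 91A15, 60G40, 60G51, 91G40}

\section{Introduction}

A credit default swap (CDS) exchanges a running premium for a payment at the default of a reference entity. A right to change the notional turns its valuation into an optimal stopping problem. Leung and Yamazaki \cite{LY} studied the case where one party holds this right; see also \cite{PS}. Egami, Leung and Yamazaki \cite{ELY} gave the right to both parties. This produces a zero-sum stopping game that is cut short by default, which occurs, as in \cite{BC}, when a L\'evy process $X$ first enters $(-\infty,0]$.

The main results of \cite{ELY} assume that the contract is perpetual and that $X$ is spectrally negative. They also require an atomless L\'evy measure and, for unbounded variation, a twice differentiable scale function. A pair of thresholds is shown to be a Nash equilibrium if the seller's threshold is positive or $X$ has no Gaussian part. In the remaining case the authors observe that the seller would like to exercise just before $X$ creeps to zero, and they obtain saddle inequalities for this inadmissible limit. They do not prove that an equilibrium is then impossible. They propose finite maturities and other credit models as further problems.

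This paper treats all L\'evy processes and all maturities $T\in(0,\infty]$, under the assumptions on the contract made in \cite{ELY}. We single out a class of \emph{exceptional} processes by a test on the triplet. Outside this class, every contract has a threshold equilibrium from every initial state. Inside it, for each maturity, some contracts have no equilibrium from small initial states, even in mixed strategies (Theorem \ref{t:main}). In all cases the game has a value, and we give a necessary and sufficient condition for equilibrium from a given state (Theorem \ref{t:exact}).

Maturity turns out to matter. If $X$ is exceptional and of unbounded variation, a finite-maturity step-down game with a positive seller's fee has no equilibrium anywhere in its continuation region (Theorem \ref{t:finite}). This is so even when the perpetual game has an equilibrium from every state, as in the numerical example of \cite{ELY}. For perpetual games we decide existence contract by contract, and we express each threshold through a one-player problem (Theorems \ref{t:perp} and \ref{t:formula}).

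The difficulty is the discontinuity of the payoff at default. We separate default by a jump from default by creeping. The payment at a jump can be replaced by a running reward, as in intensity-based models. The payment at creeping can be avoided by the seller, though possibly only in the limit. The question is then whether the risk of a jump forces the seller out before the barrier is reached. We answer it with the Wiener--Hopf factorization and Vigon's results on ladder heights \cite{Vigon}. Scale functions and smooth fit are not needed.

Several ingredients come from earlier work. The existence of a value also follows from Lepeltier and Maingueneau \cite{LM}. General theorems on saddle points \cite{EP,KQC} require continuity or left semicontinuity of the payoffs, which fails here on the creeping event. Diffusion games without saddle points appear in \cite{EV}. For L\'evy processes with two-sided jumps, Mordecki and Oli\'u \cite{MO} deduce threshold equilibria from monotonicity of the value, and Aspirot, Mordecki and Sosa \cite{AMS} prove a Wiener--Hopf verification theorem. Both papers concern perpetual games with continuous payoffs and no default. We construct the value by a variant of the penalty method \cite{BF,Stettner}, and we use the representation of potentials by running extrema familiar from \cite{Mordecki,BEK}. Locating a barrier by means of a reflected process is an idea used in singular control \cite{Noba}.

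Section \ref{s:game} sets up the game and the candidate strategies. Section \ref{s:sol} states the results and the lemmas behind them. Section \ref{s:ex} applies them to standard models, and Section \ref{s:con} concludes. The proofs are collected in the Appendix.

\section{Game Formulation}\label{s:game}

Let $X$ be a real L\'evy process with Gaussian coefficient $\nu\ge0$ and L\'evy measure $\Pi$ on $\R\setminus\{0\}$, in its augmented natural filtration. We write $\p^x$ for its law when $X_0=x$, and $\p=\p^0$. The running supremum and infimum are $\oX$ and $\uX$. The interest rate is $r>0$, and $\ee$ is an independent exponential time of rate $r$. Quantities discounted from time $\infty$ are zero, and $\inf\emptyset=\infty$.

Fix $x>0$ and a maturity $T\in(0,\infty]$, and put
\[
\theta_a:=\inf\{t\ge0:X_t\le a\},\qquad \theta:=\theta_0,\qquad \zeta:=\theta\wedge T .
\]
Default occurs at $\theta$. Let $\cS$ be the set of stopping times not exceeding $\zeta$. The seller chooses $\sigma\in\cS$ and the buyer chooses $\tau\in\cS$, where the choice $\zeta$ means no exercise. At $\rho:=\sigma\wedge\tau$, if $\rho<\zeta$, the premium and notional change from $(p,\alpha)$ to $(\hat p,\hat\alpha)$. A buyer who exercises pays the fee $\gamma_b$, and a seller who exercises pays $\gamma_s$. All six constants are nonnegative. The buyer maximizes, and the seller minimizes,
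\begin{multline*}
V(\sigma,\tau):=\E^x\Big[-\int_0^\rho e^{-rt}p\dd t-\int_\rho^\zeta e^{-rt}\hat p\dd t
+e^{-r\theta}1_{\{\theta\le T\}}\big(\hat\alpha1_{\{\rho<\zeta\}}+\alpha1_{\{\rho=\zeta\}}\big)\\
+e^{-r\rho}1_{\{\rho<\zeta\}}\big(\gamma_s1_{\{\sigma\le\tau\}}-\gamma_b1_{\{\tau\le\sigma\}}\big)\Big].
\end{multline*}
For $T=\infty$ this is the game of \cite{ELY}. A pair $(\sigma',\tau')$ is a \emph{Nash equilibrium} if
\[
V(\sigma',\tau)\le V(\sigma',\tau')\le V(\sigma,\tau')\qquad\text{for all }\sigma,\tau\in\cS .
\]
A \emph{mixed strategy} is a jointly measurable family of elements of $\cS$ indexed by a uniform random variable, which is independent of $X$ and of the opponent's variable. Mixed equilibria are defined by the same inequalities for the averaged payoff.

\subsection{Decomposition and Symmetry}
As in \cite[Section 2.1]{ELY}, we first remove a vanilla CDS. Let $\tp:=p-\hat p$ and $\ta:=\alpha-\hat\alpha$. Rearranging terms gives
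\[
V(\sigma,\tau)=\E^x\Big[\hat\alpha e^{-r\theta}1_{\{\theta\le T\}}-\int_0^\zeta e^{-rt}\hat p\dd t\Big]+U(\sigma,\tau),
\]
where
\begin{equation}\label{e:U}
U(\sigma,\tau):=\E^x\Big[-\int_0^\rho e^{-rt}\tp\dd t+\ta e^{-r\theta}1_{\{\rho=\theta\}}
+e^{-r\rho}1_{\{\rho<\zeta\}}\big(\gamma_s1_{\{\sigma\le\tau\}}-\gamma_b1_{\{\tau\le\sigma\}}\big)\Big].
\end{equation}
So $U$ and $V$ have the same equilibria, and we work with $U$. Exchanging the players and their fees while reversing the signs of $\tp$ and $\ta$ reverses the sign of $U$. Results for step-down games therefore translate to step-up games. Throughout, a \emph{contract} is a step-down contract satisfying the standing assumption of \cite{ELY}.

\begin{assumption}
We have $\tp>0$, $\beta:=\ta-\gamma_s>0$ and $\gamma:=\gamma_b+\gamma_s>0$.
\end{assumption}

\subsection{The Relaxed Game}
Let $\cC:=\{\theta<\infty,\ X_{\theta-}=0\}$. We say that $X$ \emph{creeps downward} if $\p^x(\cC)>0$ for some $x>0$. In the \emph{relaxed game}, default on $\cC$ costs the seller only the fee $\gamma_s$:
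\begin{equation}\label{e:relax}
\bU(\sigma,\tau):=U(\sigma,\tau)-\beta\,\E^x[e^{-r\theta};\,\rho=\theta,\ \cC].
\end{equation}
For $y>0$ define the nonincreasing functions
\[
\Lambda(y):=\Pi(-\infty,-y],\qquad f(y):=\beta\Lambda(y)-\tp-r\gamma_s .
\]
With $g(y):=-\gamma_s1_{\{y>0\}}$, let
\[
G:=-\gamma1_{\{\tau<\sigma\}}-\gamma_b1_{\{\tau=\sigma<\zeta\}}+g(X_\zeta)1_{\{\rho=\zeta<\infty\}}\in[-\gamma,0].
\]

\begin{proposition}[compensation]\label{p:comp}
For all $S,\sigma,\tau\in\cS$,
\begin{align}
\E^x[e^{-r\theta};\,S=\theta,\ \cC^c]&=\E^x\int_0^Se^{-rt}\Lambda(X_t)\dd t,\label{e:comp}\\
\bU(\sigma,\tau)&=\gamma_s+\E^x\Big[\int_0^\rho e^{-rt}f(X_t)\dd t+e^{-r\rho}G\Big].\label{e:run}
\end{align}
\end{proposition}

\begin{proposition}[martingale identity]\label{p:mart}
There is a Borel function $w:[0,\infty]\times\R\to[-\gamma,0]$, with $w(T,x)=g(x)$ if $T=0$ or $x\le0$, such that the following holds for all $T>0$ and $x>0$. The process $J_t:=w(T-t,X_t)$, $t\le\zeta$, is $\p^x$-a.s.\ c\`adl\`ag. There are continuous, adapted, increasing, integrable processes $K$ and $L$ starting from zero, with ${\rm d}K$ carried by $\{J=0\}$ and ${\rm d}L$ carried by $\{J=-\gamma\}$, such that
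\begin{equation}\label{e:mart}
w(T,x)=\E^x\Big[\int_0^Se^{-rt}f(X_t)\dd t+e^{-rS}J_S-K_S+L_S\Big],\qquad S\in\cS .
\end{equation}
\end{proposition}

Set $u:=\gamma_s+w$. Subtracting \eqref{e:mart} from \eqref{e:run} yields
\begin{equation}\label{e:key}
\bU(\sigma,\tau)-u(T,x)=\E^x\big[K_\rho-L_\rho+e^{-r\rho}(G-J_\rho)\big].
\end{equation}
Thus $K$ and $L$ are the losses that the seller and the buyer incur by delaying exercise. They are determined by $w$, because \eqref{e:mart} is a martingale property and their carriers are disjoint.

\subsection{Candidate Threshold Strategies}
Define
\[
\sigma^*:=\inf\{t<\zeta:J_t=0\}\wedge\zeta,\qquad \tau^*:=\inf\{t<\zeta:J_t=-\gamma\}\wedge\zeta .
\]

\begin{lemma}\label{l:saddle}
For all $\sigma,\tau\in\cS$ we have $\bU(\sigma^*,\tau)\le u(T,x)\le\bU(\sigma,\tau^*)$. Moreover,
\begin{equation}\label{e:bounds}
-\tp\,\E^x\int_0^\zeta e^{-rt}\dd t\ \le\ u(T,x)-\gamma_s\E^x[e^{-r\theta};\theta\le T]\ \le\ \beta\,\E^x[e^{-r\theta};\theta\le T,\ \cC^c].
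\end{equation}
\end{lemma}

\begin{lemma}\label{l:reg}
\begin{enumerate}
\item The function $w(T,\cdot)$ is nonincreasing, and $w(T,x)<0$ for large $x$.
\item If $X$ is not compound Poisson, then $w(\infty,\cdot)$ is continuous on $(0,\infty)$.
\item If $\nu>0$ or $\Pi(\R)=\infty$, then $w$ is continuous on $(0,\infty)^2$.
\end{enumerate}
\end{lemma}

Here a compound Poisson process has no drift and may be constant. With $\sup\emptyset:=0$, let
\[
A(T):=\sup\{x>0:w(T,x)=0\},\qquad B(T):=\inf\{x>0:w(T,x)=-\gamma\},
\]
and write $A^*:=A(\infty)$ and $B^*:=B(\infty)$. By Lemma \ref{l:reg}(1), $A(T)$ is finite, $A(T)\le B(T)$, and $\sigma^*,\tau^*$ are \emph{threshold strategies}. The seller exercises when $X_t$ is below $A(T-t)$, and the buyer when it is above $B(T-t)$. The value of $w$ at a boundary point decides whether that point is included. In cases (2) and (3) it always is.

\section{Solution Methods for the General L\'evy Model}\label{s:sol}

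\subsection{Main Results}
For $y>0$ put
\[
N(y):=\nu^2+\int_{(0,1)}z\,(z\wedge y)\,\Pi({\rm d}z).
\]

\begin{definition}\label{d:exc}
The process $X$ is \emph{exceptional} if one of the following holds.
\begin{enumerate}[(a)]
\item It has bounded variation, its drift $\lim_{t\downarrow0}(X_t-X_0)/t$ is negative, and $\Pi(-\infty,0)<\infty$.
\item It has unbounded variation and, with the convention $1/0=\infty$,
\begin{equation}\label{e:test}
\int_{(-1,0)}\frac{|z|}{N(|z|)}\,\Pi({\rm d}z)<\infty .
\end{equation}
\end{enumerate}
\end{definition}

The averaged default intensity
\[
\lambda(a):=\E\big[\Lambda(a+\oX_\ee)\big],\quad a>0,\qquad \lambda_0:=\lambda(0+)\in[0,\infty],
\]
will be used throughout. Lemma \ref{l:test} shows that $\lambda_0<\infty$ when $X$ is exceptional.

\begin{theorem}\label{t:main}
Let $X$ be any L\'evy process and let $T\in(0,\infty]$.
\begin{enumerate}
\item If $X$ is not exceptional, then $(\sigma^*,\tau^*)$ is a Nash equilibrium for every contract and every $x>0$.
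\item If $X$ is exceptional, then for every contract with $r\gamma_s>(\ta-\gamma_s)\lambda_0$ and all sufficiently small $x>0$ there is no Nash equilibrium, pure or mixed.
\end{enumerate}
Hence all contracts of maturity $T$ have an equilibrium from all initial states if and only if $X$ is not exceptional.
\end{theorem}

The next result applies to an individual game, whether or not $X$ is exceptional. Let
\[
\cE:=\cC\cap\{\sigma^*=\theta,\ L_\theta=0\}.
\]
On this event $X$ creeps to default before the seller's region is reached and before the buyer has lost anything by waiting.

\begin{theorem}\label{t:exact}
For any L\'evy process, contract, maturity $T\in(0,\infty]$ and state $x>0$, the following hold.
\begin{enumerate}
\item The game \eqref{e:U} has value $u(T,x)$. More precisely, for $\eps>0$ the threshold strategy $\sigma^\eps:=\inf\{t<\zeta:J_t\ge-\eps\}\wedge\zeta$ satisfies
\[
U(\sigma^\eps,\tau)-\eps\le u(T,x)\le U(\sigma,\tau^*),\qquad\sigma,\tau\in\cS .
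\]
\item If $\p^x(\cC,\ \sigma^*=\theta)=0$, then $(\sigma^*,\tau^*)$ is a Nash equilibrium.
\item If $\p^x(\cE)=0$, then $(\sigma^\circ,\tau^*)$ is a Nash equilibrium, where
\[
\sigma^\circ:=\inf\{t<\zeta:e^{-rt}J_t+L_t\ge0\}\wedge\zeta .
\]
If $\p^x(\cE)>0$, there is no Nash equilibrium, pure or mixed.
\end{enumerate}
\end{theorem}

For finite maturities and unbounded variation, the failure in Theorem \ref{t:main}(2) is much more widespread.

\begin{theorem}\label{t:finite}
Let $X$ be exceptional and of unbounded variation, and let $T<\infty$ and $\gamma_s>0$. Then $A(T)<B(T)$, and there is no Nash equilibrium, pure or mixed, from any $x\in(A(T),B(T))$.
\end{theorem}

For perpetual games the answer depends on $A^*$, which is identified in Theorem \ref{t:formula}.

\begin{theorem}\label{t:perp}
Let $X$ be any L\'evy process and let $T=\infty$.
\begin{enumerate}
\item If $A^*>0$ or $X$ does not creep downward, then $(\sigma^*,\tau^*)$ is a Nash equilibrium for every $x>0$.
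\item Otherwise $B^*>0$, and there is no Nash equilibrium, pure or mixed, from any $x\in(0,B^*)$.
\end{enumerate}
\end{theorem}

A spectrally negative process with non-monotone paths creeps downward exactly when $\nu>0$. Part (1) therefore extends \cite[Theorems 3.1 and 3.2(1)]{ELY} to all L\'evy processes. Part (2) shows that, in the continuation region, the limiting strategy of \cite[Theorem 3.2(2)]{ELY} has no admissible substitute.

Section \ref{s:bdry} determines when the seller's boundary stays away from zero. Section \ref{s:id} identifies the perpetual thresholds. Section \ref{s:ver} connects these facts with the equilibrium property.

\subsection{The Seller's Boundary near Default}\label{s:bdry}
We begin with the probabilistic meaning of Definition \ref{d:exc}.

\begin{lemma}\label{l:test}
The process $X$ is exceptional if and only if it creeps downward and $\lambda_0<\infty$.
\end{lemma}

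If $\lambda_0=\infty$, the next lemma keeps the seller's boundary away from zero except possibly as maturity is approached. For perpetual spectrally negative games this positivity is \cite[Corollary 3.1]{ELY}.

\begin{lemma}\label{l:lower}
Let $T\in(0,\infty]$ and $x>0$. If $\displaystyle\beta\lambda(x)\ge\tp+\frac{r\gamma_s}{1-e^{-rT}}$, then $w(T,x)=0$.
\end{lemma}

If $\lambda_0<\infty$, the seller's region can disappear.

\begin{lemma}\label{l:upper}
Suppose that $\lambda_0<\infty$.
\begin{enumerate}
\item If $r\gamma_s>\beta\lambda_0$, then $A(T)=0$ for all $T\in(0,\infty]$.
\item If $X$ has unbounded variation and $\gamma_s>0$, then there is $T_0>0$ such that $A(T)=0$ for all $T\in(0,T_0]$.
\end{enumerate}
\end{lemma}

The reason for (2) is that, near both the barrier and maturity, the chance of surviving and saving the fee far exceeds the chance of default by a jump.

\subsection{Identification of $(A^*,B^*)$}\label{s:id}
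Under $\p$ consider the reflected processes $Y:=X-\uX$ and $\widehat Y:=\oX-X$, with passage times $\eta_\ell:=\inf\{t\ge0:Y_t>\ell\}$ and $\widehat\eta_\ell:=\inf\{t\ge0:\widehat Y_t>\ell\}$. Define
\begin{align*}
\Psi_s(a,\ell)&:=\E\Big[\int_0^{\eta_\ell}e^{-rt}f(a+Y_t)\dd t-\gamma e^{-r\eta_\ell}\Big],&&a>0,\ 0\le\ell\le\infty,\\
\Psi_b(b,\ell)&:=\gamma+\E\int_0^{\widehat\eta_\ell}e^{-rt}f(b-\widehat Y_t)\dd t,&&0\le\ell<b<\infty.
\end{align*}
Each threshold can be found without knowing the other.

\begin{theorem}\label{t:formula}
For any L\'evy process and any contract,
\begin{align*}
A^*&=\sup\{a>0:\Psi_s(a,\ell)\ge0\text{ for some }\ell\in[0,\infty]\},\\
B^*&=\inf\{b>0:\Psi_b(b,\ell)\le0\text{ for some }\ell\in[0,b)\}.
\end{align*}
\end{theorem}

\begin{remark}
Suppose $X$ is spectrally negative with scale functions $W^{(r)}$ and $Z^{(r)}$. The exit and resolvent formulas for $Y$ in \cite{Pistorius} give, for $0<\ell<\infty$,
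\[
Z^{(r)}(\ell)\,\Psi_s(a,\ell)=\int_0^\ell W^{(r)}(\ell-y)f(a+y)\dd y-\gamma .
\]
The right side is the function $\Psi(a,a+\ell)$ that appears in the fit conditions of \cite{ELY}.
\end{remark}

\subsection{Verification and Failure of Equilibrium}\label{s:ver}
Theorem \ref{t:exact} follows from \eqref{e:key} and the next lemma. It says that exercising just before a creeping default costs the seller almost nothing relative to the value.

\begin{lemma}\label{l:left}
We have $J_{\theta-}=0$ a.s.\ on $\cC\cap\{\theta\le T\}$.
\end{lemma}

For the negative results we show that the event $\cE_0:=\cC\cap\{\sigma^*=\tau^*=\theta\}$, which is contained in $\cE$, has positive probability. The last lemma does this near the barrier.

\begin{lemma}\label{l:rect}
Suppose that $X$ creeps downward and that $A$ vanishes on $[T/2,T]$, where this interval is $\{\infty\}$ if $T=\infty$. Then $\p^x(\cE_0)>0$ for all sufficiently small $x>0$.
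\end{lemma}

Theorems \ref{t:finite} and \ref{t:perp} are then obtained by moving $X$ to such a state within the continuation region.

\section{Examples}\label{s:ex}

\subsection{Standard Models}
If $\nu>0$, then $N$ is bounded above and away from zero. So $X$ is exceptional exactly when $\int_{(-1,0)}|z|\,\Pi({\rm d}z)<\infty$, whatever its upward jumps. The Black--Cox, Merton and Kou models are exceptional, and Theorem \ref{t:finite} applies to them.

Now let $\nu=0$. The variance gamma process and the CGMY processes of index in $[0,1)$ have bounded variation and $\Pi(-\infty,0)=\infty$. For the normal inverse Gaussian process and the CGMY processes of index in $[1,2)$, the integral \eqref{e:test} diverges. In all these models every contract has a threshold equilibrium at every maturity.

Creeping alone does not destroy equilibrium. Let $\nu=0$, and let $\Pi$ have a density comparable near zero to $z^{-1-a_+}$ for $z>0$ and to $|z|^{-1-a_-}$ for $z<0$. Assume $1<a_+<2$ and $0<a_-<2$. Then $N(y)$ is comparable to $y^{2-a_+}$. By Vigon's test, recalled in (F4) below, $X$ creeps downward if and only if $a_-<a_+$. It is exceptional if and only if $a_-<a_+-1$.

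\subsection{Exponential Jumps}
Take the model of \cite[Section 4]{ELY}: $\nu=0.2$, downward jumps at rate $1$ with exponential sizes of mean $1/2$, $r=0.03$, and $\E e^{X_1}=e^r$. Then $\oX_\ee$ is exponential with mean one, so $\lambda(a)=e^{-2a}/3$. Consider the cancellation game with $\ta=1$, $\tp=0.05$ and $\gamma_b=\gamma_s=0.1$. Lemma \ref{l:lower} gives $A^*>0.86$ and $A(5)>0.71$.

The perpetual game has an equilibrium from every state. The five-year game has none from any state in $(A(5),B(5))$, although the seller's boundary starts far from the barrier. The same holds for every finite maturity, however long.

\section{Conclusions}\label{s:con}
Whether all default swap games driven by a given L\'evy process have equilibria is decided by Definition \ref{d:exc}, independently of the maturity and of the interest rate. When equilibrium fails, the contract still has a value, the buyer has an optimal threshold strategy, and the seller has $\eps$-optimal ones.

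Some questions remain. For finite maturities we have no formula for the boundaries. For exceptional processes at finite maturity, with bounded variation or with $\gamma_s=0$, Theorem \ref{t:exact}(3) is exact but has not been reduced to a condition on the parameters. Contracts with several exercise rights are not treated.

\appendix
\section{Proofs}

Write
\[
F(y):=\p(\oX_\ee<y),\qquad h(y):=1-\E^y[e^{-r\theta}]=\p^y(\uX_\ee>0),\qquad c(y):=\p^y(\cC).
\]
The function $h$ is nondecreasing and is positive on $(0,\infty)$. The symbol $\asymp$ means that the ratio is bounded above and away from zero for small arguments. We use the following known facts, in which $x>0$.

\begin{enumerate}[(F1)]
\item Quasi-left-continuity gives, $\p^x$-a.s., that $\theta_\delta\uparrow\theta$ as $\delta\downarrow0$. On $\cC$ we have $X_\theta=0$ and $\theta_\delta<\theta$ for all $\delta>0$. On $\{\theta<\infty\}\setminus\cC$ we have $\theta_\delta=\theta$ for small $\delta$.

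\item If $X$ is not compound Poisson, then $\theta=\inf\{t:X_t<0\}$ $\p^x$-a.s.\ \cite[Lemma 49.6]{Sato}, and the resolvent has no atoms \cite[Proposition I.15]{Bertoin}. The compensation formula then gives $X_\theta<0$ a.s.\ on $\{\theta<\infty\}\setminus\cC$. If $\nu>0$ or $\Pi(\R)=\infty$, then $X_t$ has no atoms \cite[Theorem 27.4]{Sato}, so $\p^x(\theta=t)=0$ for $0<t<\infty$.

\item The variables $\uX_\ee$ and $X_\ee-\uX_\ee$ are independent, and the second has the $\p$-law of $\oX_\ee$. If $X$ has unbounded variation, then $F(0+)=h(0+)=0$. See \cite[Chapter VI]{Bertoin}.

\item A process of bounded variation creeps downward if and only if its drift is negative. A process creeps in both directions if and only if $\nu>0$. A process of unbounded variation with $\nu=0$ creeps downward if and only if
\[
\int_0^1\frac{y\,\Lambda(y)}{\int_0^y\int_s^1\Pi(z,\infty)\dd z\dd s}\dd y<\infty .
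\]
See \cite{Vigon} and \cite[Section 7.5]{Kyprianou}. If $X$ creeps downward, then $h(0+)=0$, the function $c$ is continuous and positive, and $c(0+)=1$. In that case the renewal function $\widehat V$ of the descending ladder height has a density proportional to $c$ \cite[Theorems III.5 and VI.19]{Bertoin}.

\item Let $X$ have unbounded variation, and let $d_H$ and $\Pi_H$ be the drift and L\'evy measure of its ascending ladder height. Then $d_H>0$ if and only if $X$ creeps upward. With a suitable normalization, Vigon's identity \cite{Vigon} reads
\[
\Pi_H(s,\infty)=\int_{(s,\infty)}\widehat V(z-s)\,\Pi({\rm d}z),\qquad s>0 .
\]
If $\kappa$ is the bivariate ascending ladder exponent, then $F$ is proportional to the renewal function of the killed subordinator with exponent $\kappa(r,\cdot)$. Also $\kappa(r,0)\vee\kappa(0,q)\le\kappa(r,q)\le\kappa(r,0)+\kappa(0,q)$. The renewal estimate \cite[Proposition III.1]{Bertoin} therefore gives
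\begin{equation}\label{e:renewal}
\frac{y}{F(y)}\asymp y\,\kappa(r,1/y)\asymp d_H+\int_0^y\big(1+\Pi_H(s,\infty)\big)\dd s .
\end{equation}

\item If $X$ has unbounded variation, then $\p(\sup_{s\le t}|X_s|<\eps)>0$ for all $t,\eps>0$. This is due to Simon \cite{Simon}; see also \cite[Proposition 1.1]{AD}.
\end{enumerate}

If $X$ creeps downward, then $c(0+)=1$, $h(0+)=0$ and right-continuity of paths imply
\begin{equation}\label{e:local}
\lim_{y\downarrow0}\p^y(\cC,\ \theta<\eps,\ \oX_\theta<\eps)=1\qquad\text{for every }\eps>0 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:comp}]
Since $S\le\theta$,
\[
e^{-r\theta}1_{\{S=\theta\}\cap\cC^c}=\sum_{0<t\le S}e^{-rt}1_{\{X_{t-}>0,\ \Delta X_t\le-X_{t-}\}} .
\]
The compensation formula gives \eqref{e:comp}. Checking each ordering of $\sigma,\tau,\theta$ and $T$, the variable inside \eqref{e:U} equals
\[
-\int_0^\rho e^{-rt}\tp\dd t+e^{-r\rho}(\gamma_s+G)+\beta e^{-r\theta}1_{\{\rho=\theta\}} .
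\]
Now use $e^{-r\rho}=1-r\int_0^\rho e^{-rt}\dd t$, together with \eqref{e:relax} and \eqref{e:comp}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mart}]
The function $f$ may be unbounded, so we penalize at a rate proportional to $m:=1+|f|$. By \eqref{e:comp} with $T=\infty$ and $S=\theta$,
\[
C_0:=\sup_{x>0}\E^x\int_0^\theta e^{-rt}m(X_t)\dd t<\infty .
\]

\emph{Step 1: the penalized equation.} Fix $n\ge1$. Let $\pi(y):=(y\wedge0)\vee(-\gamma)$ and $\Gamma_t:=\exp(-rt-n\int_0^tm(X_v)\dd v)$. For bounded Borel $\phi$ on $[0,\infty]\times\R$, put
\[
\mathcal T\phi(T,x):=\E^x\Big[\int_0^\zeta\Gamma_t\big\{f(X_t)+nm(X_t)\,\pi(\phi(T-t,X_t))\big\}\dd t+\Gamma_\zeta\, g(X_\zeta)\Big].
\]
We have $|f|\le m$ and $\int_0^\zeta\Gamma_t\,nm(X_t)\dd t+\Gamma_\zeta\le1$. Hence $-\gamma-1/n\le\mathcal T\phi\le1/n$. By Jensen's inequality,
\[
\E^x\int_0^\zeta\Gamma_t\,nm(X_t)\dd t=\E^x\Big[1-\exp\Big(-n\int_0^{\zeta\wedge\ee}m(X_t)\dd t\Big)\Big]\le1-e^{-nC_0}.
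\]
So $\mathcal T$ is a contraction in the supremum norm. Let $w_n$ be its fixed point. It equals $g$ when $T=0$ or $x\le0$.

Fix $(T,x)$, and let $J^n_t:=w_n(T-t,X_t)$ and
\[
M_t:=\Gamma_tJ^n_t+\int_0^t\Gamma_v\{f(X_v)+nm(X_v)\pi(J^n_v)\}\dd v,\qquad t\le\zeta .
\]
The strong Markov property gives $M_S=\E^x[M_\zeta\mid\mathcal F_S]$ for $S\in\cS$. Since $M$ is optional, the section theorem shows that it is indistinguishable from a c\`adl\`ag martingale. In particular $J^n$ is c\`adl\`ag.

Set $a^n:=n(J^n)^+$ and $b^n:=n(J^n+\gamma)^-$. Both take values in $[0,1]$, and $n(\pi(J^n)-J^n)=b^n-a^n$. Integration by parts shows that
\[
e^{-rt}J^n_t+\int_0^te^{-rv}\{f(X_v)+m(X_v)(b^n_v-a^n_v)\}\dd v
\]
has differential $e^{-rt}\Gamma_t^{-1}{\rm d}M_t$. It is thus a local martingale, and it is dominated by an integrable variable. Therefore
\begin{equation}\label{e:pen}
w_n(T,x)=\E^x\Big[e^{-rS}J^n_S+\int_0^Se^{-rt}\{f(X_t)+m(X_t)(b^n_t-a^n_t)\}\dd t\Big],\qquad S\in\cS .
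\end{equation}

\emph{Step 2: uniform convergence.} Let $S:=\inf\{t:J^n_t-J^k_t\le1/n+1/k\}\wedge\zeta$. Before $S$ the bounds of Step 1 give $J^n>-\gamma$ and $J^k<0$, so $b^n=a^k=0$. On $\{S<\infty\}$ we have $J^n_S-J^k_S\le1/n+1/k$. Subtracting the two identities \eqref{e:pen} gives $w_n-w_k\le1/n+1/k$. By symmetry, $w_n$ converges uniformly to a Borel function $w$ with values in $[-\gamma,0]$, and $J$ is c\`adl\`ag.

\emph{Step 3: the increasing processes.} Consider the finite measure $1_{\{t<\zeta\}}e^{-rt}m(X_t)\dd t\dd\p^x$ on the optional $\sigma$-field. Along a subsequence, $(a^n,b^n)$ converges weakly in $L^2$ to a pair $(a,b)$ with values in $[0,1]^2$. At each point of $\{J<0\}$, $a^n$ is eventually zero, so we may take $a=0$ there. Likewise we may take $b=0$ on $\{J>-\gamma\}$. Put
\[
K_t:=\int_0^{t\wedge\zeta}e^{-rv}m(X_v)a_v\dd v,\qquad L_t:=\int_0^{t\wedge\zeta}e^{-rv}m(X_v)b_v\dd v .
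\]
Passing to the limit in \eqref{e:pen} gives \eqref{e:mart}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:saddle}]
Take $\tau=\tau^*$ in \eqref{e:key}, so that $L_\rho=0$. If $\sigma<\tau^*$, then $G=0$. If $\rho=\tau^*<\zeta$, then $J_\rho=-\gamma$ by right-continuity. If $\rho=\zeta<\infty$, then $G=J_\rho$. In each case $G\ge J_\rho$, so $\bU(\sigma,\tau^*)\ge u(T,x)$. In the same way, $\sigma=\sigma^*$ gives $K_\rho=0$ and $G\le J_\rho$.

In particular $\bU(\sigma^*,\zeta)\le u(T,x)\le\bU(\zeta,\tau^*)$. A buyer who never exercises receives a discounted payment of at least $\gamma_se^{-r\theta}1_{\{\theta\le T\}}$, and pays the premium at most until $\zeta$. A seller who never exercises pays at most the relaxed default payment. This proves \eqref{e:bounds}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:reg}]
Run the games with data $(T,x)$ and $(T',x')$ on the same increments, and mark the second by primes. Let $\xi:=\zeta\wedge\zeta'$ and $S:=\inf\{t:J_t\le J'_t\}\wedge\xi$. Before $S$ we have $J>-\gamma$ and $J'<0$, so $L_S=K'_S=0$. By \eqref{e:mart},
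\begin{equation}\label{e:compare}
w(T,x)-w(T',x')\le\E\Big[\int_0^\xi e^{-rt}\big(f(X_t)-f(X'_t)\big)^+\dd t+e^{-r\xi}(J_\xi-J'_\xi)^+\Big].
\end{equation}

(1) Let $T=T'$ and $x>x'$. Then $f(X_t)\le f(X'_t)$, and on $\{\xi<\infty\}$ either $J'_\xi=0$ or $J_\xi=J'_\xi=-\gamma_s$. So the right side of \eqref{e:compare} vanishes. Next, choose $a>0$ with $f(a)<0$ and let $x>a$. Under the pair $(\theta_a\wedge T,\tau^*)$, the variable inside \eqref{e:run} is strictly negative: either $\rho>0$, or $\tau^*=0$ and $G=-\gamma$. Lemma \ref{l:saddle} gives $w(T,x)<0$.

(2), (3) The lower bound in \eqref{e:bounds} implies
\[
-w(s,y)\le(\gamma_s+\tp/r)h(y)+\gamma_s\E^y[e^{-r\theta};\theta>s],\qquad s\in[0,\infty],\ y\in\R .
\]
Let $T=T'$ and $\delta:=x'-x>0$. Under $\p^{x'}$ the lower process defaults at $\theta_\delta$. Apply the compensation formula to the integral in \eqref{e:compare}. Apply the last bound and the strong Markov property to the other term. This gives
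\begin{multline}\label{e:cont}
0\le w(T,x)-w(T,x')\le\beta Q+(\gamma_s+\tp/r)\,\E^{x'}[e^{-r\theta_\delta}-e^{-r\theta}]\\
+\gamma_s\E^{x'}[e^{-r\theta};\theta_\delta\le T<\theta],
\end{multline}
where
\[
Q:=\E^{x'}[e^{-r\theta_\delta};X_{\theta_\delta-}>\delta,\ X_{\theta_\delta}>0]=\E^x[e^{-r\theta};\cC^c,\ X_\theta>-\delta].
\]
Let $\delta\downarrow0$ with either $x$ or $x'$ fixed. The last two terms of \eqref{e:cont} tend to zero by (F1) and (F2); the last one is absent when $T=\infty$. For fixed $x$, $Q\to0$ by (F2). For fixed $x'$, the strong Markov property gives
\[
Q\le\E^{x'}[e^{-r\theta_\delta};\theta_\delta<\theta,\ \cC^c]+c(x')-c(x)c(\delta),
\]
which tends to zero by (F1) and (F4). This proves continuity in $x$.

For $T<T'<\infty$, use \eqref{e:compare} in both directions and then \eqref{e:bounds}:
\[
|w(T,x)-w(T',x)|\le\E^x\big[|u(T'-T,X_T)|;\theta>T\big]\le\tp\,(T'-T)+\ta\,\p^x(T<\theta\le T').
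\]
In case (3) this gives continuity in $T$, by (F2). A separately continuous function that is monotone in one variable is jointly continuous.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:test}]
By monotone convergence and Fubini's theorem,
\begin{equation}\label{e:lam}
\lambda_0=\int_{(-\infty,0)}F(|z|)\,\Pi({\rm d}z).
\end{equation}
If $X$ has bounded variation, it creeps downward exactly when its drift is negative. In that case $X_t<X_0$ for small $t>0$, so $F(0+)>0$. Then $\lambda_0<\infty$ is equivalent to $\Pi(-\infty,0)<\infty$.

If $\nu>0$, then $X$ creeps downward and $d_H>0$. By \eqref{e:renewal}, $F(y)\asymp y\asymp y/N(y)$, and the claim follows from \eqref{e:lam}.

It remains to treat unbounded variation with $\nu=0$. We use the elementary bounds
\begin{equation}\label{e:elem}
\tfrac12z(z\wedge y)\le\int_0^y(z-s)^+\dd s\le z(z\wedge y),\qquad y,z>0 .
\end{equation}
First we show that \eqref{e:test} implies downward creeping. Under \eqref{e:test}, $N$ is positive, since otherwise $\Pi(-1,0)>0$ and the integral is infinite. The function $y/N(y)$ is nondecreasing, so
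\[
\frac{y\Lambda(y)}{N(y)}\le\int_{(-1,0)}\frac{|z|}{N(|z|)}\Pi({\rm d}z)+\frac{\Lambda(1)}{N(1)},\qquad0<y<1 .
\]
By \eqref{e:elem}, the denominator in (F4) is at least $N(y)/2$. Hence the integral in (F4) is finite.

Now suppose that $X$ creeps downward. By \eqref{e:lam}, it is enough to show that $F(y)\asymp y/N(y)$. Since $\nu=0$, we have $d_H=0$. By (F4), $\widehat V(z)/z$ is bounded above and away from zero on $(0,1]$. Subadditivity gives $\widehat V(z)\le2\widehat V(z-1)$ for $z\ge2$. So in Vigon's identity the range $z\ge2$ contributes at most $2\Pi_H(1,\infty)$, and the range $1\le z<2$ also contributes a bounded amount. Therefore
\[
1+\Pi_H(s,\infty)\asymp1+\int_{(0,1)}(z-s)^+\,\Pi({\rm d}z).
\]
By \eqref{e:renewal} and \eqref{e:elem}, $y/F(y)\asymp y+N(y)$. Finally, $F(0+)=0$ forces $N(y)/y\to\infty$, so $y+N(y)\asymp N(y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:lower}]
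Let $\Lambda_n:=\Lambda\wedge n$ on $(0,\infty)$ and $\Lambda_n:=n$ on $(-\infty,0]$. Put $\lambda_n(y):=\E\Lambda_n(y+\oX_\ee)$ for $n\ge1$. Both functions are bounded and nonincreasing. By (F3),
\[
\E^y\int_0^\infty e^{-rt}\Lambda_n(X_t)\dd t=\E^y\int_0^\infty e^{-rt}\lambda_n(\uX_t)\dd t,\qquad y\in\R .
\]
Apply this at time zero and, by the strong Markov property, at $\sigma^*$, and subtract. Since $\inf_{[\sigma^*,t]}X\ge\uX_t$, we obtain
\[
\E^x\int_0^{\sigma^*}e^{-rt}\Lambda_n(X_t)\dd t\ge\E^x\int_0^{\sigma^*}e^{-rt}\lambda_n(\uX_t)\dd t\ge\lambda_n(x)\,I,
\]
where $I:=\E^x\int_0^{\sigma^*}e^{-rt}\dd t$. Letting $n\to\infty$, the outer inequality holds with $\Lambda$ and $\lambda$. For $T<\infty$ we also have $e^{-rT}\p^x(\sigma^*=T)\le rI/(e^{rT}-1)$. Lemma \ref{l:saddle} and \eqref{e:run} now give
\[
w(T,x)\ge\bU(\sigma^*,\zeta)-\gamma_s\ge\Big(\beta\lambda(x)-\tp-r\gamma_s-\frac{r\gamma_s}{e^{rT}-1}\Big)I\ge0,
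\]
where the fraction is zero if $T=\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:upper}]
By \eqref{e:comp} and (F3),
\[
r\,\E^x[e^{-r\theta};\cC^c]=\E^x[\Lambda(X_\ee);\uX_\ee>0]=\E^x[\lambda(\uX_\ee);\uX_\ee>0]\le\lambda_0h(x).
\]
The upper bound in \eqref{e:bounds} therefore yields
\begin{equation}\label{e:wup}
w(T,x)\le\frac{\beta\lambda_0}{r}h(x)-\gamma_s\max\{h(x),\p^x(\theta>T)\}.
\end{equation}
This proves (1).

For (2), use (F3) to choose first $\delta>0$ and then $\eps\in(0,\delta)$ such that
\[
4h(2\delta)\beta\lambda_0<r\gamma_s,\qquad\big(1+\Pi(\delta,\infty)/r\big)F(\eps)\le\tfrac12 .
\]
Choose $T_0>0$ with $\p^\eps(\theta>T_0)\ge\frac12$. Let $0<x<\eps$, $S:=\inf\{t:X_t>\eps\}$ and $I:=\E^x\int_0^{S\wedge\theta}e^{-rt}\dd t$. By (F3),
\[
rI\le\p^x(\uX_\ee>0,\ X_\ee-\uX_\ee<\eps)=h(x)F(\eps).
\]
If $X_S>2\delta$, the jump at $S$ exceeds $\delta$. So the compensation formula gives $\E^x[e^{-rS};S<\theta,\ X_S>2\delta]\le\Pi(\delta,\infty)I$. By the strong Markov property,
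\begin{align*}
h(x)&=rI+\E^x[e^{-rS}h(X_S);S<\theta]\\
&\le\big(r+\Pi(\delta,\infty)\big)I+h(2\delta)\p^x(S<\theta)\le\tfrac12h(x)+h(2\delta)\p^x(S<\theta).
\end{align*}
Consequently, for $T\le T_0$,
\[
\p^x(\theta>T)\ge\p^x(S<\theta)\,\p^\eps(\theta>T_0)\ge\frac{h(x)}{4h(2\delta)} .
\]
Now \eqref{e:wup} gives $w(T,x)<0$ for $0<x<\eps$. By monotonicity this holds for all $x>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:formula}]
Write $w(y):=w(\infty,y)$. We work under $\p$, so that the game started from $y$ is driven by $y+X$.

\emph{Step 1: if $\Psi_s(a,\ell)\ge0$ for some $\ell$, then $w(a)=0$.} Let
\[
\Theta:=\sup_\tau\E\Big[\int_0^\tau e^{-rt}f(a+Y_t)\dd t-\gamma e^{-r\tau}\Big]\in[0,\infty),
\]
the supremum being over all stopping times, and let $\tau$ be $\eps$-optimal. Let $\sigma^*$ refer to the game started from $a$. For $t\ge\sigma^*$ we have $Y_t\ge X_t-\inf_{[\sigma^*,t]}X$, and the right side is a copy of $Y$ independent of $\mathcal F_{\sigma^*}$. As $f$ is nonincreasing, on $\{\sigma^*<\tau\}$,
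\[
\E\Big[\int_{\sigma^*}^\tau e^{-rt}f(a+Y_t)\dd t-\gamma e^{-r\tau}\,\Big|\,\mathcal F_{\sigma^*}\Big]\le e^{-r\sigma^*}\Theta\le\Theta .
\]
Since $X\le Y$, Lemma \ref{l:saddle} and \eqref{e:run}, applied to the pair $(\sigma^*,\tau\wedge\theta)$, give
\[
w(a)\ge\E\Big[\int_0^{\sigma^*\wedge\tau}e^{-rt}f(a+Y_t)\dd t-\gamma e^{-r\tau}1_{\{\tau\le\sigma^*\}}\Big]\ge(\Theta-\eps)-\Theta=-\eps .
\]

\emph{Step 2: if $\Psi_b(b,\ell)\le0$ for some $\ell<b$, then $w(b)=-\gamma$.} Let
\[
\widehat\Theta:=\inf_{\sigma\le\widehat\eta_\ell}\E\int_0^\sigma e^{-rt}f(b-\widehat Y_t)\dd t\in(-\infty,-\gamma],
\]
and let $\sigma$ be $\eps$-optimal. Since $b+X\ge b-\widehat Y$, the time $\sigma$ is admissible in the game started from $b$. After $\tau^*$, the process $\widehat Y$ dominates the copy $\sup_{[\tau^*,t]}X-X_t$. So on $\{\tau^*<\sigma\}$ the time $\sigma$ does not exceed the passage time of that copy over $\ell$, and
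\[
\E\Big[\int_{\tau^*}^\sigma e^{-rt}f(b-\widehat Y_t)\dd t\,\Big|\,\mathcal F_{\tau^*}\Big]\ge e^{-r\tau^*}\widehat\Theta .
\]
Using the pair $(\sigma,\tau^*)$ we conclude that
\[
w(b)\le\widehat\Theta+\eps-(\widehat\Theta+\gamma)\,\E[e^{-r\tau^*};\tau^*<\sigma]\le-\gamma+\eps .
\]

In the remaining two steps, $\ell:=B^*-A^*$.

\emph{Step 3: if $0<a<A^*$, then $\Psi_s(a,\ell)\ge0$.} Take $0<2\eps<A^*-a$. Let $S_0:=0$ and $S_{k+1}:=\inf\{t\ge S_k:X_t-X_{S_k}\le-\eps\}$. Put $R_t:=A^*-\eps+X_t-X_{S_k}$ on $[S_k,S_{k+1})$. On this interval $X_{S_k}-\eps\le\uX_t\le X_{S_k}$, so
\begin{equation}\label{e:sand}
A^*-2\eps+Y\le R\le A^*-\eps+Y .
\end{equation}
Let $\tau_\eps:=\inf\{t:w(R_t)=-\gamma\}$. Before $S_1$, the process $R$ is the state of the game started from $A^*-\eps$. The pair $(S_1,\tau^*)$ in that game gives
\[
I:=\E\Big[\int_0^{S_1\wedge\tau_\eps}e^{-rt}f(R_t)\dd t-\gamma e^{-r\tau_\eps}1_{\{\tau_\eps<S_1\}}\Big]\ge w(A^*-\eps)=0 .
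\]
The process $R$ regenerates at each $S_k$. With $q:=\E[e^{-rS_1};S_1\le\tau_\eps]<1$, summing over the cycles gives
\[
\E\Big[\int_0^{\tau_\eps}e^{-rt}f(R_t)\dd t-\gamma e^{-r\tau_\eps}\Big]=\frac I{1-q}\ge0 .
\]
By \eqref{e:sand}, $f(R)\le f(a+Y)$ and $\eta_\ell\le\tau_\eps\le\eta_{\ell+2\eps}$. As $\eps\downarrow0$, $\eta_{\ell+2\eps}$ decreases to $\eta_\ell$. Dominated convergence gives the claim.

\emph{Step 4: if $B^*<b<\infty$, then $\Psi_b(b,\ell)\le0$.} Take $0<2\eps<b-B^*$. This time let $S_{k+1}:=\inf\{t\ge S_k:X_t-X_{S_k}\ge\eps\}$ and $R_t:=B^*+\eps+X_t-X_{S_k}$ on $[S_k,S_{k+1})$. Then
\begin{equation}\label{e:sand2}
B^*+\eps-\widehat Y\le R\le B^*+2\eps-\widehat Y .
\end{equation}
Put $\sigma_\eps:=\inf\{t:w(R_t)=0\}$, $I:=\E\int_0^{S_1\wedge\sigma_\eps}e^{-rt}f(R_t)\dd t$ and $q:=\E[e^{-rS_1};S_1\le\sigma_\eps]$. In the game started from $B^*+\eps$, the state at a finite time $S_1$ exceeds $B^*$, so $S_1\ne\sigma^*$ there. The pair $(\sigma^*,S_1\wedge\theta)$ therefore gives $I-\gamma q\le w(B^*+\eps)=-\gamma$. Summing over the cycles,
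\[
\E\int_0^{\sigma_\eps}e^{-rt}f(R_t)\dd t=\frac I{1-q}\le-\gamma .
\]
By \eqref{e:sand2}, $\widehat\eta_\ell\le\sigma_\eps\le\widehat\eta_{\ell+2\eps}$. Before $\sigma_\eps$ we have $f(b-\widehat Y)\le f(R)$ and $b-\widehat Y\ge b-\ell-2\eps>0$. Dominated convergence again gives the claim.

Steps 1 and 3 prove the formula for $A^*$. Steps 2 and 4 prove the formula for $B^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:left}]
Let $S_\delta:=\theta_\delta\wedge T$, so that $S_\delta\uparrow\zeta$ as $\delta\downarrow0$. The integral, $K$ and $L$ in \eqref{e:mart} are continuous and dominated. Hence $\E^x[e^{-rS_\delta}J_{S_\delta}]\to\E^x[e^{-r\zeta}J_\zeta]$. By (F1), the variable $e^{-rS_\delta}J_{S_\delta}$ tends to $e^{-r\theta}J_{\theta-}$ on $\cC\cap\{\theta\le T\}$, and to $e^{-r\zeta}J_\zeta$ elsewhere. On the former event $J_\zeta=0$. So $\E^x[e^{-r\theta}J_{\theta-};\cC,\ \theta\le T]=0$, and the claim follows because $J\le0$.
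\end{proof}

\begin{proof}[Proof of Lemma \ref{l:rect}]
By \eqref{e:bounds}, for every $s\ge T/2$,
\begin{equation}\label{e:zero}
u(s,y)\ge\gamma_s\E^y[e^{-r\theta};\theta\le T/2]-\tp\,h(y)/r\longrightarrow\gamma_s\qquad\text{as }y\downarrow0 .
\end{equation}
Hence there is $\eps\in(0,T/2)$ such that $-\gamma<w<0$ on $[T/2,T]\times(0,\eps)$. For this $\eps$, the event in \eqref{e:local} is contained in $\cE_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
Write $u=u(T,x)$.

(1) Since $U\ge\bU$, Lemma \ref{l:saddle} gives $U(\sigma,\tau^*)\ge u$. By Lemma \ref{l:left}, $\p^x(\cC,\ \sigma^\eps=\theta)=0$, so $U(\sigma^\eps,\tau)=\bU(\sigma^\eps,\tau)$. For this pair $K_\rho=0$ and $G-J_\rho\le\eps$. Now apply \eqref{e:key}.

(2) The hypothesis gives $U(\sigma^*,\tau)=\bU(\sigma^*,\tau)\le u$ for all $\tau$. Combine this with (1).

(3) Suppose that $\p^x(\cE)=0$. Clearly $\sigma^\circ\le\sigma^*$. On $\cC\cap\{\sigma^\circ=\theta\}$ we have $\sigma^*=\theta$ and $e^{-r\theta}J_{\theta-}+L_\theta\le0$, so $L_\theta=0$ by Lemma \ref{l:left}. This event is therefore null, and $U(\sigma^\circ,\tau)=\bU(\sigma^\circ,\tau)$ for all $\tau$.

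For this pair $K_\rho=0$. We also have $e^{-r\rho}(G-J_\rho)\le L_\rho$. Indeed, $G\le J_\rho$ if $\tau<\sigma^\circ$ or $\rho=\zeta<\infty$. If $\rho=\sigma^\circ<\zeta$, then $G\le0$, and $-e^{-r\rho}J_\rho\le L_\rho$ by right-continuity. So \eqref{e:key} gives $U(\sigma^\circ,\tau)\le u$, and $(\sigma^\circ,\tau^*)$ is an equilibrium by (1).

Suppose now that $\p^x(\cE)>0$, and let $\bar\tau:=\inf\{t:L_t>0\}\wedge\zeta$. Then $L_{\bar\tau}=0$. Since ${\rm d}L$ is carried by $\{J=-\gamma\}$ and $J$ is right-continuous, $J_{\bar\tau}=-\gamma$ on $\{\bar\tau<\zeta\}$. For any $\sigma\in\cS$, \eqref{e:relax} and \eqref{e:key} give
\[
U(\sigma,\bar\tau)-u=\E^x\big[K_\rho+e^{-r\rho}(G-J_\rho)+\beta e^{-r\theta}1_{\{\rho=\theta\}\cap\cC}\big].
\]
As in the proof of Lemma \ref{l:saddle}, all three terms are nonnegative. On $\cE$ we have $\bar\tau=\sigma^*=\theta$. If $\sigma<\theta$ there, then $G=0>J_\sigma$, and the second term is positive. If $\sigma=\theta$, the third term is positive. Hence $U(\sigma,\bar\tau)>u$ for every $\sigma\in\cS$. By averaging, the same holds for every mixed strategy of the seller.

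By (1), the payoff of any mixed equilibrium is $u$. The buyer would then gain by deviating to $\bar\tau$. So no such equilibrium exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(1) We check the hypothesis of Theorem \ref{t:exact}(2). It is trivial if $X$ does not creep downward. Otherwise $\lambda_0=\infty$ by Lemma \ref{l:test}. Then $\Pi$ is infinite, and (F2) gives $\p^x(\cC,\ \theta=T)=0$.

Consider a path in $\cC\cap\{\theta<T\}$. By Lemma \ref{l:lower} there is $a>0$, depending on the path, such that $w(s,y)=0$ for all $s\ge T-\theta$ and $y\le a$. Since $X_{\theta-}=0$, we have $X_t\le a$ for some $t<\theta$. So $\sigma^*<\theta$.

(2) By Lemma \ref{l:test}, $X$ creeps downward and $\lambda_0<\infty$. Lemmas \ref{l:upper}(1) and \ref{l:rect} give $\p^x(\cE)>0$ for small $x$, and Theorem \ref{t:exact}(3) applies. Contracts of the stated kind exist: take $\gamma_s>0$ and $\ta$ slightly larger than $\gamma_s$.
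\end{proof}

\begin{proof}[Proof of Theorem \ref{t:finite}]
By Lemma \ref{l:reg}(3), the set
\[
D:=\{(s,y)\in(0,\infty)^2:-\gamma<w(s,y)<0\}
\]
is open, and its section at $s$ is $(A(s),B(s))$. Each section is nonempty. Indeed, $w(s,\cdot)$ is continuous, tends to zero at $0+$ by \eqref{e:zero}, and is negative for large arguments.

Fix $x\in(A(T),B(T))$. Take $T_0$ from Lemma \ref{l:upper}(2), and let $0<T_1<T\wedge T_0$. By Lemma \ref{l:rect} there is $y_1>0$ such that, in the game of maturity $T_1$, $\p^y(\cE_0)>0$ for all $y\in(0,2y_1)$. In particular $(T_1,y_1)\in D$.

Since $D$ is open with nonempty convex sections, a partition of unity gives a continuous function $\varphi$ on $[T_1,T]$ with graph in $D$, $\varphi(T)=x$ and $\varphi(T_1)=y_1$. By compactness we may take $\varphi$ piecewise linear, and find $\eps\in(0,y_1)$ such that $(s,y)\in D$ whenever $T_1\le s\le T$ and $|y-\varphi(s)|<\eps$.

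Subtracting a linear function from $X$ preserves unbounded variation. Applying (F6) on each linear piece, and using independence of increments, we get
\[
\p^x\big(|X_t-\varphi(T-t)|<\eps\text{ for all }t\le T-T_1\big)>0 .
\]
On this event $\sigma^*\wedge\tau^*>T-T_1$ and $X_{T-T_1}\in(0,2y_1)$. The Markov property at $T-T_1$ gives $\p^x(\cE_0)>0$, and Theorem \ref{t:exact}(3) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:perp}]
(1) If $A^*>0$, then $\sigma^*<\theta$ on $\cC$. If $X$ does not creep downward, then $\cC$ is null. In both cases Theorem \ref{t:exact}(2) applies.

(2) We have $B^*>0$ by \eqref{e:zero}. Fix $x\in(0,B^*)$ and $\eps\in(0,B^*-x)$. By \eqref{e:local}, $q:=\p^{x/n}(\cC,\ \oX_\theta<\eps)>0$ for some integer $n$. Apply the strong Markov property at the levels $kx/n$, for $k=n-1,\dots,1$. With probability at least $q^n$, the process started from $x$ creeps to zero while staying below $x+\eps<B^*$. Since $A^*=0$, this event is contained in $\cE_0$. Theorem \ref{t:exact}(3) completes the proof.
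\end{proof}

\end{document}
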